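# Gradient Meets Spectrum: Minimax Rates for Regression with Approximately Sparse Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to an iterated logarithm, the minimax rate for learning a bounded function of $d$ independent covariates whose gradient is bounded in $\ell_p$, $1\le p<2$. The large partial derivatives may change arbitrarily with the location, and interactions of every order are allowed. The squared risk is of order $\{\log(n/\log d)\}^{-2\min(\theta,1/p)}$, where $\theta$ is a tail index of the covariates, equal to $1$ for uniform and $1/2$ for Gaussian designs. In particular, learning $\ell_\infty$-Lipschitz functions to accuracy $\varepsilon$ takes $\exp(\widetilde\Theta(1/\varepsilon))\log d$ observations on the cube and $\exp(\widetilde\Theta(1/\varepsilon^2))\log d$ in Gaussian space. The estimator uses only the ranks of the covariates. Its analysis rests on a dimension-free inequality that bounds the norm of a function by its gradient and its largest Walsh coefficient. The same tools give the optimal exponent in the sample complexity of XOS functions under the uniform distribution.

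## 1 Introduction

In nonparametric regression one predicts a response $Y$ from covariates $X=(X_1,\dots,X_d)$, using $n$ independent observations of the model

$$Y=f(X)+\xi. \tag{1.1}$$

When $d$ exceeds $n$, classical smoothness conditions do not make $f$ learnable. The usual remedy is to suppose that $f$ depends on a few coordinates, or is a sum of such functions.

A weaker assumption is that few coordinates matter much at any one point:

$$|f|\le1,\qquad \mathbb E\|\nabla f(X)\|_p^2\le 1,\qquad\text{for some }1\le p<2. \tag{1.2}$$

This restricts neither the number of relevant variables nor the order of their interactions. For $p=1$ it covers all functions bounded by one that are $1$-Lipschitz in $\ell_\infty$, which is the standard certificate of robustness to coordinatewise perturbations. For linear functions, (1.2) is the familiar weak sparsity condition. For general functions, junta theorems show that the dependence on $d$ can be logarithmic. The dependence on the accuracy has, to our knowledge, remained open.

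We answer this question for independent covariates. Put $N=n/\log d$ and $\kappa=\min(\theta,1/p)$, where $\theta$ is the tail index defined in Section 3. For $d\ge n$, the minimax squared risk $\mathcal R_n$ satisfies

$$c\Big(\frac1{\log N}\Big)^{2\kappa}\le\mathcal R_n\le C\Big(\frac{\log\log N}{\log N}\Big)^{2\kappa}. \tag{1.3}$$

The table gives the resulting sample sizes for $L^2$ error $\varepsilon$ when $d$ is large.

| Marginal distribution | $\theta$ | Sample size divided by $\log d$ |
|---|---|---|
| Uniform | $1$ | $\exp\widetilde\Theta(\varepsilon^{-p})$ |
| Gaussian | $1/2$ | $\exp\widetilde\Theta(\varepsilon^{-2})$ |
| Density $\propto\exp(-\lvert x\rvert^\nu)$, $\nu>1$ | $1-1/\nu$ | $\exp\widetilde\Theta(\varepsilon^{-\max\{p,\,\nu/(\nu-1)\}})$ |

The upper bound has three ingredients: (1) a bound on the total weight of the small Fourier coefficients of a real function on the Boolean cube; (2) a transfer from gradients to binary digits, with a degree bound that improves as the function gets smaller; and (3) an estimator whose error is itself a member of the class, so that this improvement applies.

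### 1.1 Related Literature

Two lines of research bear on the problem.

The first is high-dimensional nonparametric regression. Lafferty and Wasserman (2008) and Yang and Tokdar (2015) study functions of few variables, and the latter also treat sums of such functions. Rosasco et al. (2013) penalize $\sum_j\|\partial_jf\|_{L^2}$, which favors the same coordinates everywhere. Kohler, Krzyżak and Langer (2022) let the variables change over finitely many regions. Wang et al. (2018) use an $\ell_1$ gradient bound, together with exact sparsity, for convex optimization. The closest minimax result is that of Bizeul and Klartag (2025), for the endpoint $p=2$. They obtain risk of order $\log d/\log n$ for Euclidean Lipschitz functions under a Gaussian design, in a range of sample sizes exceeding $d$. By (1.3), every $p<2$ permits consistency as soon as $n/\log d\to\infty$.

The second is the analysis of influences. Austin (2016) extended the junta theorem of Friedgut (1998) to $\ell_\infty$-Lipschitz functions on product spaces. Lipschitz regression on the resulting coordinates has a sample bound doubly exponential in a power of $1/\varepsilon$. On the Boolean cube, junta approximation followed by low-degree regression gives $\exp(O(\varepsilon^{-4}))\log d$ for bounded total $L^1$ influence (Feldman and Vondrák, 2016). Kelman et al. (2020) proved that a Boolean-valued function of total influence $I$ is concentrated on $\exp(O(I\log I))$ Fourier coefficients. Our Lemma 6.1 is a real-valued counterpart of their theorem and borrows their random partitions.

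The proof of that lemma also uses the halving argument, with Blei's inequality and hypercontractivity, from the Bohnenblust–Hille literature (Defant, Popa and Schwarting, 2010; Defant, Mastyło and Pérez, 2019). Eskenazis and Ivanisvili (2022) brought such inequalities into learning theory. We recall weighted sums over degrees from recent work on the Bohnenblust–Hille constants, for which we cannot give a precise reference, and we claim no priority for that device. Passing to binary digits goes back to Bourgain et al. (1992). The tail index appears in the geometric influences of Keller, Mossel and Sen (2012).

### 1.2 Organization of the Paper

Section 2 defines the estimator, and Section 3 states the upper and lower bounds. Section 4 treats Boolean covariates, and Section 5 lists what remains open. The upper bound is proved in Section 6. The appendices contain the proofs of the lemmas and of the other theorems.

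### 1.3 Notation

We write $[d]=\{1,\dots,d\}$ and assume $d\ge2$. For a vector, $\|\cdot\|_p$ is the $\ell_p$ norm. For a function, $\|\cdot\|$ is the $L^2$ norm under the relevant probability measure. Cubes carry the uniform measure, and gradients are weak gradients. For $u\in(0,1)$, let $\bar u=\min(u,1-u)$ and $\ell(u)=\log_2(1/\bar u)\ge1$. The symbol $\widetilde\Theta$ hides a factor $\log(1/\varepsilon)$.

For $h:\{\pm1\}^D\to\mathbb R$, let $c_S(h)=\mathbb E[h(x)\prod_{j\in S}x_j]$. With $x^{(j)}$ denoting $x$ with its $j$th sign flipped, set

$$D_jh(x)=\tfrac12\{h(x)-h(x^{(j)})\},\qquad M_p(h)=\sum_j\mathbb E|D_jh|^p.$$

Parseval's identity gives $M_2(h)=\sum_S|S|c_S(h)^2$.

## 2 Gradient-Constrained Walsh Regression

We work on the quantile scale, where the covariates are uniform. Fix $p\in[1,2)$ and $a,\theta\in(0,1]$, and define

$$w(u)=a\,\bar u\,\ell(u)^\theta,\qquad \nabla_wg(u)=\big(w(u_j)\,\partial_jg(u)\big)_{j\in[d]}.$$

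**Definition 2.1.** The class $\mathcal F_p$ consists of the weakly differentiable functions satisfying (1.2). The class $\mathcal G$ consists of the weakly differentiable $g:(0,1)^d\to[-1,1]$ with $\mathbb E\|\nabla_wg\|_p^2\le1$.

The class $\mathcal G$ is convex and symmetric. By Jensen's inequality, it is also closed under integrating out any set of coordinates.

Let $\omega_b(u)=\pm1$ encode the $b$th binary digit of $u\in[0,1]$. We use terminating expansions, except for $1=0.11\ldots$. For finite $S\subset[d]\times\mathbb N$, define the Walsh function $W_S(u)=\prod_{(j,b)\in S}\omega_b(u_j)$ and the coefficient $c_S(g)=\mathbb E[gW_S]$. Set

$$\mathcal S_k=\{S\subset[d]\times[k]:|S|\le k\},\qquad \tau_k=k^{-42k/(2-p)}.$$

Let $k$ be the largest integer with $\tau_k\ge N^{-1/20}$. The estimator has three steps.

1. Let $\widehat F(x)=(\widehat F_1(x_1),\dots,\widehat F_d(x_d))$ collect the empirical marginal distribution functions. For $S\in\mathcal S_k$, compute $\widehat Z_S=n^{-1}\sum_iY_iW_S(\widehat F(X_i))$.
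2. Find $\tilde g\in\mathcal G$ such that
$$\max_{S\in\mathcal S_k}|c_S(\tilde g)-\widehat Z_S|\le\tau_k. \tag{2.1}$$
For measurability, take the first feasible element of a fixed countable $L^2$-dense subset of $\mathcal G$. If there is none, take $\tilde g=0$.
3. Let $J$ contain the coordinates appearing in some $S\in\mathcal S_k$ with $|c_S(\tilde g)|>\tau_k$. Let $\bar g$ be the conditional expectation of $\tilde g$ given the first $k$ digits of the coordinates in $J$. Output $\widehat f=\bar g\circ\widehat F$.

Constraints such as (2.1) are familiar from the estimators of Nemirovski (2000) and from the Dantzig selector (Candès and Tao, 2007). Step 3 prevents errors in the $d$ estimated marginals from accumulating.

### 2.1 Comparison to the Low-Degree Estimator

Consider $p=1$ and a uniform design. The standard analysis bounds $\sum_S|S|c_S(f)^2$ by a constant and so truncates at degree $\varepsilon^{-2}$. Even a cost of $e^{O(k)}$ for degree $k$ would then give the wrong exponent.

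Our estimator keeps half of its error, $g=(\tilde g-f)/2$, inside $\mathcal G$. For such $g$ we show that $\sum_S|S|c_S(g)^2\le C\|g\|$. An error of size $\varepsilon$ therefore has most of its weight at degree $O(1/\varepsilon)$, where (2.1) can detect it.

## 3 Theoretical Properties

Section 3.1 gives the rate of the estimator, and Section 3.2 shows that its exponent is optimal.

### 3.1 Estimation Rate

We use the following assumptions.

**(A1)** (Sampling) The covariates are independent. Each $X_j$ takes values in an open interval on which it has a positive continuous density. The noise is $N(0,1)$ and independent of $X$.

Let $F_j$ be the distribution function of $X_j$, and let $I_j(u)=F_j'(F_j^{-1}(u))$ be the density at the $u$th quantile.

**(A2)** (Tails) $I_j(u)\ge a\,\bar u\,\ell(u)^\theta$ for all $j$ and $u$.

Densities bounded below by $a$ satisfy (A2) with $\theta=1$. For the density proportional to $e^{-|x|^\nu}$, the Mills ratio gives $I_j(u)\asymp\bar u\,\ell(u)^{1-1/\nu}$. Under (A1) and (A2), the chain rule shows that $f\circ F^{-1}\in\mathcal G$ for every $f\in\mathcal F_p$, where $F$ acts coordinatewise.

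**Theorem 3.1.** Suppose (A1) and (A2) hold, and let $\kappa=\min(\theta,1/p)$. There are an absolute constant $C$ and a number $N_0(p)$ such that, whenever $N=n/\log d\ge N_0(p)$,

$$\sup_{f\in\mathcal F_p}\mathbb E\|\widehat f-f\|^2\le\frac C{a^2}\Big(\frac{\log\log N}{(2-p)\log N}\Big)^{2\kappa}.$$

The theorem follows from a deterministic inequality in which the dimension does not appear.

**Theorem 3.2.** Let $k\ge2$ and $g\in\mathcal G$. If $|c_S(g)|\le\tau_k$ for all $S\in\mathcal S_k$, then

$$\|g\|\le26\,a^{-1}k^{-\kappa}.$$

Both theorems are proved in Section 6.

### 3.2 Minimax Lower Bounds

Let $\mathcal L_p\subset\mathcal F_p$ consist of the functions with $|f|\le1$ and $\|\nabla f\|_p\le1$ almost everywhere. These are the functions bounded by one that are $1$-Lipschitz in $\ell_q$, where $q=p/(p-1)\in(2,\infty]$. Write $\mathcal R_n(\mathcal F)=\inf_{\widehat f}\sup_{f\in\mathcal F}\mathbb E\|\widehat f-f\|^2$. The estimators in this infimum may know the design.

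**Theorem 3.3.** Suppose (A1) holds, $N\ge2$, $d\ge32$ and $A\ge1$. There is a constant $c>0$, depending only on $A$, with the following properties.

(a) If $I_j\le A$ for all $j$, and $d\ge2\lceil\log_2(2N)\rceil$, then $\mathcal R_n(\mathcal L_p)\ge c(\log N)^{-2/p}$.

(b) Let $\theta\in[0,1]$. If $I_j(u)\le A\bar u\,\ell(u)^\theta$ for all $j$ and $u$, and $d\ge2\lceil N\rceil$, then $\mathcal R_n(\mathcal L_p)\ge c(\log N)^{-2\theta}$.

The proof is in Appendix C. Both dimension conditions hold when $d\ge n$ and $N$ is large, so we obtain the main result.

**Corollary 3.4.** For every design in the table and every $p\in[1,2)$, the bounds (1.3) hold for both $\mathcal F_p$ and $\mathcal L_p$ whenever $d\ge n$ and $N\ge N_0$. The constants depend only on $p$ and the marginal distribution.

On the cube, part (a) needs only $d$ of order $\log N$. Beyond that point, additional covariates affect (1.3) only through $N=n/\log d$. Part (b) with $\theta=0$ shows that a tail condition is necessary: under a Laplace design with $d\ge n$, the risk stays bounded away from zero.

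**Remark 3.5.** For $p=1$, the functions in both lower bounds have at most two nonzero partial derivatives almost everywhere. Hence, for $\ell_\infty$-Lipschitz functions, requiring the gradient to be $s$-sparse almost everywhere does not change (1.3), for any $s\ge2$.

## 4 Generalization to Boolean Covariates

The spectral bound behind Theorem 3.2 applies directly to discrete covariates.

**Theorem 4.1.** Let $k\ge1$ and $0<\varepsilon\le1/2$. Suppose $h:\{\pm1\}^d\to[-1,1]$ satisfies $M_1(h)\le1$ and $\sum_{|S|>k}c_S(h)^2\le\varepsilon^2$. Given $(k/\varepsilon)^{Ck}\log d$ uniform examples, with or without $N(0,1)$ noise, hard thresholding of the empirical coefficients has $L^2$ error at most $2\varepsilon$ with probability at least $0.99$. Here $C$ is an absolute constant.

The proof is in Appendix D.

**Example 4.2.** A function $h:\{0,1\}^d\to[0,1]$ is XOS if it is a maximum of linear forms with nonnegative coefficients. Using a form that attains the maximum at $x$ gives
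$$\sum_{j:x_j=1}\{h(x)-h(x-e_j)\}\le h(x)\le1.$$
Taking expectations yields $M_1(h)\le1$.

Feldman and Vondrák (2015) proved that every such function is within $\varepsilon$ in $L^2$ of a polynomial of degree $O(1/\varepsilon)$. Combined with junta approximation, this gives $\exp(O(\varepsilon^{-2}))\log d$ examples, against their lower bound of $\exp(\Omega(1/\varepsilon))$. Theorem 4.1 gives $\exp(O(\varepsilon^{-1}\log(1/\varepsilon)))\log d$, so their lower bound has the correct power of $\varepsilon$.

## 5 Discussion

The bounds (1.3) determine the exponent but differ by a power of $\log\log N$. This comes from the factor $\log k$ in $\log(1/\tau_k)$. A logarithm of the same kind separates the theorem of Kelman et al. (2020) from the Fourier entropy–influence conjecture, and we have not removed it.

Our results concern sample size only. The program (2.1) is convex but infinite-dimensional, with $d^{O(k)}$ constraints, and the constants are far from practical. We also do not treat dependent covariates.

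## 6 Proof of the Statistical Rate

We first state two lemmas, which are proved in Appendices A and B. The first bounds the weight carried by small coefficients.

**Lemma 6.1.** Let $h:\{\pm1\}^D\to[-1,1]$, $1\le p<2$, $k\ge1$ and $0<\tau\le1$. Then

$$\sum_{|S|\le k,\ |c_S(h)|\le\tau}c_S(h)^2\le\tau^{(2-p)/(2k)}\{1+k+2k^{18}M_p(h)\}.$$

The second passes from gradients to digits. Let $g_k$ be the conditional expectation of $g$ given the first $k$ digits of every coordinate. We view it as a function on $\{\pm1\}^{[d]\times[k]}$, whose Fourier coefficients are the $c_S(g)$.

**Lemma 6.2.** Let $g\in\mathcal G$, $k\ge1$ and $\Lambda=12a^{-p}k^{1-p\kappa}$. Then

$$\|g-g_k\|\le4a^{-1}k^{-\theta},\qquad M_p(g_k)\le\Lambda,\qquad M_2(g_k)\le2\Lambda\|g\|^{2-p}.$$

*Proof of Theorem 3.2.* Put $\delta=a^{-1}k^{-\kappa}$. By Lemma 6.2, $\|g-g_k\|^2\le16\delta^2$ and

$$\sum_{|S|>k}c_S(g_k)^2\le M_2(g_k)/k\le24\,\delta^p\|g\|^{2-p}.$$

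Since $\tau_k^{(2-p)/(2k)}=k^{-21}$, Lemma 6.1 gives

$$\sum_{|S|\le k}c_S(g_k)^2\le k^{-21}(1+k+24a^{-p}k^{19})\le25a^{-2}k^{-2}\le25\delta^2.$$

Adding the three bounds,
$$\|g\|^2\le41\delta^2+24\delta^p\|g\|^{2-p}.$$
If $\|g\|>26\delta$, division by $\|g\|^2$ gives $1\le41/676+24/26<1$, a contradiction. □

*Proof of Theorem 3.1.* Write $g=f\circ F^{-1}\in\mathcal G$, $U_i=F(X_i)$, $\tau=\tau_k$, $\eta=N^{-1/4}$ and $e_k=26a^{-1}k^{-\kappa}$. For $N\ge N_0(p)$, the choice of $k$ ensures

$$\max\Big\{2,\frac{c(2-p)\log N}{\log\log N}\Big\}\le k\le\log N,\qquad \eta\le\tau^5,\qquad k2^k\le1/\tau, \tag{6.1}$$

with $c$ absolute. Let $Z_S=n^{-1}\sum_iY_iW_S(U_i)$, and define the event

$$\mathcal E=\Big\{\max_j\sup_x|\widehat F_j(x)-F_j(x)|\le\eta,\quad\max_{S\in\mathcal S_k}|Z_S-c_S(g)|\le\eta,\quad\frac1n\sum_iY_i^2\le4\Big\}.$$

Each summand of $Z_S$ has mean $c_S(g)$ and is sub-Gaussian with variance proxy $2$. Also $|\mathcal S_k|\le(dk+1)^k$. The Dvoretzky–Kiefer–Wolfowitz inequality, a union bound and Chebyshev's inequality give

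$$\mathbb P(\mathcal E^c)\le2d\,e^{-2\sqrt N\log d}+2(dk+1)^ke^{-\sqrt N(\log d)/4}+C/n\le C'/N.$$

We now work on $\mathcal E$ and follow the three steps of the estimator.

*Step 1.* Let $V$ be the set of points within $\eta$ of $\{i2^{-k}:0<i<2^k\}$. If $F_j(x)\notin V$, then $F_j(x)$ and $\widehat F_j(x)$ share their first $k$ digits. The set $V$ has measure at most $2^{k+1}\eta$. For each $j$, it contains at most a fraction $2^{k+2}\eta$ of the points $U_{ij}$. By Cauchy–Schwarz and (6.1),

$$|\widehat Z_S-Z_S|\le4(k2^{k+2}\eta)^{1/2}\le8\tau^2.$$

Hence $|\widehat Z_S-c_S(g)|\le9\tau^2\le\tau/2$ for all $S\in\mathcal S_k$.

*Step 2.* It follows that (2.1) is feasible in the dense subset. The function $(\tilde g-g)/2$ lies in $\mathcal G$, and its coefficients in $\mathcal S_k$ are at most $\tau$ in absolute value. Theorem 3.2 gives $\|\tilde g-g\|\le2e_k$.

*Step 3.* Let $\tilde g_J\in\mathcal G$ be obtained from $\tilde g$ by integrating out the coordinates outside $J$. By the definition of $J$, Theorem 3.2 applies to $(\tilde g-\tilde g_J)/2$. Thus $\|\tilde g-\tilde g_J\|\le2e_k$. Lemma 6.2 gives $\|\tilde g_J-\bar g\|\le e_k$.

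Bessel's inequality gives $|J|\le k/\tau^2$. For a fresh $X$, the values $\bar g(\widehat F(X))$ and $\bar g(F(X))$ therefore differ with probability at most $|J|2^{k+1}\eta\le2\tau^2$. Since $|\bar g|\le1$, their $L^2$ distance is at most $3\tau\le e_k$.

Altogether $\|\widehat f-f\|\le6e_k$ on $\mathcal E$, and $\|\widehat f-f\|\le2$ always. The risk is at most $36e_k^2+4C'/N$, and (6.1) finishes the proof. □

## A Proof of Lemma 6.1

Put $\gamma=(2-p)/4\in(0,1/4]$. For $k\ge1$, define

$$\frac1{r_k}=\frac12+\frac\gamma k,\qquad \Gamma_k(h)=\Big(\sum_{|S|=k}|c_S(h)|^{r_k}\Big)^{1/r_k},\qquad \Phi(h)=\sum_{k\ge1}k^{-18}\,\Gamma_k(h)^2.$$

We prove that

$$\Phi(h)\le2M_p(h). \tag{A.1}$$

This implies the lemma. Indeed, for $1\le i\le k$ we have $2-r_i=(2-p)/(i+2\gamma)\ge(2-p)/(2k)$. The small coefficients of degree $i$ therefore contribute at most
$$\tau^{2-r_i}\Gamma_i^{r_i}\le\tau^{(2-p)/(2k)}(1+\Gamma_i^2).$$
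The empty set contributes at most $\tau^2$, and $\sum_{i\le k}\Gamma_i^2\le k^{18}\Phi(h)$.

*Degree one.* Let $v_j=c_{\{j\}}(h)=\mathbb E[x_jD_jh]$. Then $\|v\|_2\le1$ and $\|v\|_p^p\le M_p(h)$. Since $1/r_1=(p/2)/p+(1-p/2)/2$, Hölder's inequality gives

$$\Gamma_1(h)^2\le\|v\|_p^p\,\|v\|_2^{2-p}\le M_p(h). \tag{A.2}$$

*Splitting higher degrees.* Let $T$ be a uniformly random subset of $[D]$. Call a pair of positive integers $(i,l)$ balanced if $i/3\le l\le3i$. If $|S|=k\ge2$, then $(|S\cap T|,|S\setminus T|)$ is balanced with probability at least $1/2$. For $k\ge8$ this is Chebyshev's inequality. For $k=2,\dots,7$, the probabilities are $1/2,\ 3/4,\ 7/8,\ 5/8,\ 25/32,\ 7/8$.

Let $x^{i,l}$ be the array $|c_{\alpha\cup\beta}(h)|$, with rows $\alpha\subset T$, $|\alpha|=i$, and columns $\beta\subset T^c$, $|\beta|=l$. Then

$$\Gamma_k(h)^{r_k}\le2\,\mathbb E_T\sum_{\substack{i+l=k\\ \text{balanced}}}\|x^{i,l}\|_{r_k}^{r_k}.$$

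The sum has at most $k$ terms, and $2^{2/r_k}k^{2/r_k-1}\le2(2k)^{1/(2k)}\le3$. The inequalities of Jensen and Hölder give

$$\Gamma_k(h)^2\le3\,\mathbb E_T\sum_{\substack{i+l=k\\ \text{balanced}}}\|x^{i,l}\|_{r_k}^2.$$

Define
$$R_{i,l}=\Big\{\sum_\alpha\Big(\sum_\beta x^{i,l}(\alpha,\beta)^2\Big)^{r_i/2}\Big\}^{1/r_i}.$$
Define $R'_{i,l}$ in the same way, with rows and columns exchanged and $r_l$ in place of $r_i$. Lemma E.1 with $\lambda=i/k$ gives $\|x^{i,l}\|_{r_k}^2\le R_{i,l}^2+R_{i,l}'^2$. Now $T$ and $T^c$ have the same law, and balanced pairs satisfy $i+l\ge4i/3$. Therefore

$$\sum_{k\ge2}k^{-18}\Gamma_k(h)^2\le6\,(3/4)^{18}\,\mathbb E_T\sum_{i\ge1}i^{-18}\sum_{l\le3i}R_{i,l}^2. \tag{A.3}$$

*Freezing half of the variables.* For uniform $y\in\{\pm1\}^{T^c}$, let $h_y=h(\cdot,y)$. The function $y\mapsto c_\alpha(h_y)$ has Fourier coefficients $c_{\alpha\cup\beta}(h)$. Moreover,
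$$(r_i-1)^{-3i}\le\Big(\frac{2i+1}{2i-1}\Big)^{3i}\le27.$$
Applying Minkowski's inequality, Lemma E.2 and Jensen's inequality in turn,

$$\begin{aligned}\sum_{l\le3i}R_{i,l}^2&\le\Big\{\sum_{|\alpha|=i}\Big(\sum_{|\beta|\le3i}c_{\alpha\cup\beta}(h)^2\Big)^{r_i/2}\Big\}^{2/r_i}\\&\le27\Big\{\mathbb E_y\sum_{|\alpha|=i}|c_\alpha(h_y)|^{r_i}\Big\}^{2/r_i}\le27\,\mathbb E_y\Gamma_i(h_y)^2.\end{aligned}$$

Since $162\,(3/4)^{18}<1$, this combines with (A.2) and (A.3) to give

$$\Phi(h)\le M_p(h)+\mathbb E_{T,y}\Phi(h_y). \tag{A.4}$$

*Iteration.* Restrictions are still bounded by one, and $\mathbb E_{T,y}M_p(h_y)=M_p(h)/2$. After $t$ applications of (A.4), the accumulated first terms are at most $2M_p(h)$. The remainder vanishes unless some variable is still free, which has probability at most $D2^{-t}$. As $\Phi$ is bounded in terms of $D$ alone, letting $t\to\infty$ proves (A.1). □

## B Proof of Lemma 6.2

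A weakly differentiable function has a version that is locally absolutely continuous on almost every coordinate line. We can therefore argue in one variable and integrate over the others.

Let $\delta_b(u)$ be the distance from $u$ to the nearest multiple of $2^{-b}$. Since $\delta_b(u)\le\min(\bar u,2^{-b-1})$,

$$\delta_b/w\le a^{-1}\ell^{-\theta}\min(1,2^{\ell-b-1}). \tag{B.1}$$

Let $Q$ be a dyadic interval of length $2^{-b}$ with midpoint $m_Q$. For $G$ locally absolutely continuous and $s\in[1,2]$, Lemma E.3 applied to each half of $Q$ gives

$$\int_Q|G-G(m_Q)|^s\le4\int_Q\delta_b^s\,|G'|^s. \tag{B.2}$$

*Truncation.* For $b=k$, the right side of (B.1) is at most $2a^{-1}k^{-\theta}$. This is immediate if $\ell\ge k/2$, and otherwise follows from $2^{-k/2-1}\le1/k$.

Let $P_j$ average coordinate $j$ over dyadic intervals of length $2^{-k}$. By (B.2) with $s=2$,
$$\|g-P_jg\|^2\le16a^{-2}k^{-2\theta}\,\mathbb E\{w(u_j)\partial_jg\}^2.$$
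The $P_j$ are commuting orthogonal projections whose product maps $g$ to $g_k$. Hence $\|g-g_k\|^2\le\sum_j\|g-P_jg\|^2$. The first claim follows from $\|\nabla_wg\|_2\le\|\nabla_wg\|_p$.

*Influences.* Let $D_{jb}$ denote the half-difference under flipping digit $b$ of coordinate $j$. This flip preserves measure and maps each dyadic interval $Q$ of length $2^{-(b-1)}$ to itself. By convexity, $\int_Q|D_{jb}G|^p\le\int_Q|G-G(m_Q)|^p$. By (B.1),

$$\sum_{b=1}^k(\delta_{b-1}/w)^p\le a^{-p}\ell^{-p\theta}\min(k,\ell+2)\le3a^{-p}k^{1-p\kappa}.$$

The last step uses $\min(k,\ell)\le\ell^{p\kappa}k^{1-p\kappa}$ and $\kappa\le\theta$. Together with (B.2), this shows that every bounded weakly differentiable $h$ satisfies

$$\sum_{j\le d,\ b\le k}\mathbb E|D_{jb}h|^p\le\Lambda\,\mathbb E\|\nabla_wh\|_p^p. \tag{B.3}$$

The map $g\mapsto g_k$ commutes with these flips and contracts every $L^s$ norm. Taking $h=g$ proves $M_p(g_k)\le\Lambda$.

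*Degree.* Let $\phi(t)=\operatorname{sign}(t)|t|^{2/p}$. For all real $s$ and $t$,
$$|(s-t)/2|^{2/p}\le|\phi(s)-\phi(t)|/2.$$
This follows from superadditivity of $t^{2/p}$ when the signs agree, and from convexity when they differ. So $h=\phi\circ g$ satisfies $(D_{jb}g)^2\le|D_{jb}h|^p$. Using (B.3), the chain rule and Hölder's inequality,

$$M_2(g_k)\le\Lambda(2/p)^p\,\mathbb E\big[|g|^{2-p}\|\nabla_wg\|_p^p\big]\le2\Lambda\|g\|^{2-p}\big(\mathbb E\|\nabla_wg\|_p^2\big)^{p/2}.$$

The last factor is at most one. □

## C Proof of Theorem 3.3

Both parts use many disjoint regions, in each of which a different unknown coordinate matters.

**Lemma C.1.** Suppose $d\ge32$, $A\ge1$, $I_j\le A$ for all $j$, and $\varepsilon\le1$. Let $\psi_1,\dots,\psi_m$ be functions of the first $\lfloor d/2\rfloor$ coordinates that take values in $[0,\varepsilon]$ and are $A$-Lipschitz in $\ell_q$. Suppose the sets $B_l=\{\psi_l>0\}$ are disjoint, and that

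$$\max_l\mathbb P(B_l)\le\frac1{2N},\qquad\sum_l\mathbb P(\psi_l=\varepsilon)\ge\frac1{16}.$$

Then $\mathcal R_n(\mathcal L_p)\ge\varepsilon^2/(3200A^2)$.

*Proof.* Let $\chi_j(x)=\cos(\pi F_j(x_j))$ and $\rho=1/(5A)$. Draw $j_1,\dots,j_m$ independently and uniformly from the last $d'=\lceil d/2\rceil$ coordinates. Set

$$f=\rho\sum_l\psi_l\,\chi_{j_l}.$$

By disjointness, $|f|\le1$ and $\|\nabla f\|_p\le\rho A(1+\pi)\le1$ almost everywhere. Thus $f\in\mathcal L_p$.

Fix $l$ and condition on the other indices. The $\chi_j(X)$ are independent, with mean zero and variance $1/2$. Hence the $d'$ candidate functions have pairwise squared distance $\rho^2\|\psi_l\|^2$ on $B_l$. The Kullback–Leibler divergence of each candidate model from the model without the $l$th term is

$$n\rho^2\|\psi_l\|^2/4\le n/(8N)\le(\log d')/4.$$

Since $d'\ge16$, Fano's inequality shows that every test for $j_l$ errs with probability at least $1/2$. Apply this to the test that picks the candidate nearest to the estimator on $B_l$. The expected squared error on $B_l$ is then at least $\rho^2\|\psi_l\|^2/8$. Summing over $l$ gives at least $\rho^2\varepsilon^2/128$. □

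*Proof of part (a).* Let $k=\lceil\log_2(2N)\rceil$. Give the torus $[0,1)^k$ the distance $\operatorname{dist}$ induced by $\ell_q$. A ball of radius $t$ has volume
$$V(t)=\operatorname{vol}\{v\in[-1/2,1/2]^k:\|v\|_q\le t\}.$$
Scaling shows that $V(\lambda t)\ge\lambda^kV(t)$ for $\lambda\le1$. Put

$$t=\frac{k^{1/q}}{4e},\qquad\varepsilon=\frac t{4k}=\frac{k^{-1/p}}{16e},\qquad R=t-\varepsilon.$$

The $\ell_q$ ball of radius $t$ lies in the $\ell_1$ ball of radius $k/(4e)$. Hence $V(t)\le(k/(2e))^k/k!\le2^{-k}$. Also $V(t-2\varepsilon)\ge(1-\frac1{2k})^kV(t)\ge V(t)/2$.

Let $m=\lfloor1/(2V(t))\rfloor$, so that $1/4\le mV(t)\le1/2$. For centers $z_1,\dots,z_m$ and $u=(F_j(x_j))_{j\le k}$, define

$$\psi_l(x)=\min\Big\{\varepsilon,\ (R-\operatorname{dist}(u,z_l))_+,\ \min_{l'\ne l}(\operatorname{dist}(u,z_{l'})-R)_+\Big\}.$$

These functions are $A$-Lipschitz in $\ell_q$. They are positive on disjoint sets, each of probability at most $2^{-k}\le1/(2N)$. For independent uniform centers, the expectation of $\sum_l\mathbb P(\psi_l=\varepsilon)$ is at least

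$$mV(t-2\varepsilon)\{1-V(t)\}^{m-1}\ge1/16.$$

Fix centers that attain this bound and apply Lemma C.1. □

*Proof of part (b).* The hypothesis implies $I_j\le A$. Let $m=\lceil N\rceil$. For $l\le m$, the interval between the quantiles of $X_l$ at levels $1/(4m)$ and $1/(2m)$ has length

$$\int_{1/(4m)}^{1/(2m)}\frac{du}{I_l(u)}\ge\frac{\log2}{A\{\log_2(4m)\}^\theta}=:2\varepsilon.$$

Let $R_l$ be its midpoint, and define

$$\psi_l(x)=\min\Big\{\varepsilon,\ (R_l-x_l)_+,\ \min_{l'\le m,\ l'\ne l}(x_{l'}-R_{l'})_+\Big\}.$$

These functions are $1$-Lipschitz in $\ell_\infty$, and hence in $\ell_q$. They are positive on disjoint sets, each of probability at most $1/(2m)$. By independence,
$$\sum_l\mathbb P(\psi_l=\varepsilon)\ge\frac14\Big(1-\frac1{2m}\Big)^{m-1}\ge\frac18.$$
Lemma C.1 applies. □

## D Proof of Theorem 4.1

Define $\tau$ by $2\tau=\{\varepsilon^2/(4k^{18})\}^{2k}$, and let $\eta=\varepsilon\tau/2$. Keep the empirical coefficients of degree at most $k$ that exceed $\tau$ in absolute value.

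With probability at least $1-2(d+1)^ke^{-n\eta^2/4}$, every empirical coefficient of degree at most $k$ is within $\eta$ of its mean. This probability is at least $0.99$ for the stated sample size. On this event the squared error has three parts.

- Every retained set has $|c_S(h)|\ge\tau/2$. There are at most $4/\tau^2$ such sets, and they contribute at most $4\eta^2/\tau^2=\varepsilon^2$.
- Every discarded set of degree at most $k$ has $|c_S(h)|\le2\tau$. By Lemma 6.1 with $p=1$, these contribute at most $(2\tau)^{1/(2k)}\,4k^{18}=\varepsilon^2$.
- Higher degrees contribute at most $\varepsilon^2$ by assumption.

The squared error is thus at most $3\varepsilon^2$. □

## E Classical Inequalities

**Lemma E.1** (Blei's mixed-norm inequality). For a finite nonnegative array $x$, let $\|x\|_{s,t}=\{\sum_\alpha(\sum_\beta x(\alpha,\beta)^t)^{s/t}\}^{1/s}$. Suppose $s,t\in[1,2]$, $\lambda\in[0,1]$ and
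$$\frac1r=\frac\lambda s+\frac{1-\lambda}2=\frac\lambda2+\frac{1-\lambda}t.$$
Then $\|x\|_r\le\|x\|_{s,2}^\lambda\|x^\top\|_{t,2}^{1-\lambda}$.

This is Hölder's inequality in each index, followed by Minkowski's inequality $\|x\|_{2,t}\le\|x^\top\|_{t,2}$.

**Lemma E.2** (Hypercontractivity; Bonami, 1970). For $h:\{\pm1\}^D\to\mathbb R$, $1<r\le2$ and $m\ge0$,
$$\sum_{|S|\le m}c_S(h)^2\le(r-1)^{-m}(\mathbb E|h|^r)^{2/r}.$$

**Lemma E.3** (Hardy, Littlewood and Pólya, 1952). For $s\ge1$, $t>0$ and measurable $\varphi\ge0$,
$$\int_0^t\Big(\int_u^t\varphi\Big)^sdu\le s^s\int_0^tu^s\varphi(u)^s\,du.$$
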